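# False positives of greedy group screening with independent inactive groups: a limit law and a phase transition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Greedy group screening recruits one group at a time, until the best candidate fails to beat a fresh permutation threshold. We find the limit law of the number $N$ of falsely recruited groups. We assume a fixed number of sufficiently strong active groups and, independently of them, $J\to\infty$ independent and identically distributed inactive groups of size $d$. The inactive groups are either sub-Gaussian, with $d$ fixed and $\log J=o(n/\log^4n)$, or Gaussian, with $d+\log J=o(n)$. For fixed $d$, $P(N\ge k)$ tends to $1/(k+1)!$ when $\log J\ll\sqrt n$ and to $2^{-k}$ when $\log J\gg\sqrt n$. These two laws have means $e-2$ and $1$. In the critical window the limit is determined by Poisson arrival times and the Hüsler–Reiss dependence function. For Gaussian groups with $d\gg\log J$, the transition moves to $d\log J\asymp n$. The results follow from a joint limit theorem for the permutation $p$-values along the greedy path.

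**KEYWORDS** Ultra-high-dimensional; group screening; permutation threshold; false positives; phase transition

**AMS SUBJECT CLASSIFICATIONS** 62J05; 62G09; 60G70

## 1. Introduction

Predictors often come in groups, such as the indicators of a factor or the basis functions of an additive component. When there are far more groups than observations, it is common to screen them by a marginal utility, following Fan and Lv (2008). Screening needs a threshold. Building on Zhao and Li (2012), Fan, Feng, and Song (2011) used the largest utility observed after randomly permuting the rows of the design. They also proposed a greedy iteration that recruits one variable at a time.

Niu, Zhang, Liu, and Li (2019) developed this procedure for grouped linear models, under the name g-ISIS-Group-Lasso. Their theorems concern a single screening step with a deterministic threshold. Their tables for the greedy iteration show a regularity that those theorems do not explain. In all twelve settings, whatever the dimension, group size or signal-to-noise ratio, the correct model is found in 44% to 56% of the runs. The average number of false groups always lies between 0.73 and 0.87. We ask whether a universal law lies behind these numbers.

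The success rate of one half is what exchangeability suggests for the first comparison after the active groups have entered. The later comparisons are harder. Each false recruit changes the residual, and the remaining groups are conditioned on having lost every earlier round.

Several lines of work are related. The distribution of a single largest spurious correlation is known for Gaussian designs in all dimensional regimes (Cai & Jiang, 2012; Zhang, 2017). The closest joint result is Proposition 3.1 of Fan, Shao, and Zhou (2018). For $p$ isotropic sub-Gaussian covariates, it approximates the first $s$ increments of the best-subset spurious fit by the top order statistics of independent chi-square variables, provided $s^2\log p=o(n^{1/7})$. Koka, Machkour, Palomar, and Muma (2026) proved a universality theorem for forward selection paths with a fixed number of dummy variables. Buja and Brown (2014) proposed testing each step of forward selection by a maximal statistic. Tibshirani, Taylor, Lockhart, and Tibshirani (2016) observed that these tests grow more conservative along the path, and Fithian, Taylor, Tibshirani, and Tibshirani (2015) corrected them by conditioning. None of these works gives the law of the number of false recruits.

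We consider the model

$$y=\sum_{j\in\mathcal M_*}x_j\beta_j+\varepsilon, \tag{1}$$

where $y\in\mathbb R^n$, $x_j$ is the $n\times d_j$ matrix of group $j$, and $\mathcal M_*$ is the set of active groups. There are also $J$ inactive groups $x_1,\dots,x_J$ of size $d$. We assume that these are independent and identically distributed, light-tailed and independent of the active part, and that the active groups are fixed in number and strong enough to enter first.

In the ranges of $d$ and $J$ given in Section 3, the limit law depends on a single parameter, which for fixed $d$ is $\lim 2\log J/\sqrt n$. When it is zero, the successive $p$-values behave as the order-statistic picture of Fan et al. (2018) suggests. For the greedy path that picture therefore holds up to $\log J=o(\sqrt n)$, and we show that it holds no further. When the parameter is infinite, the uncorrected $p$-values become independent and uniform, so their conservativeness disappears. We also determine every intermediate limit.

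Section 2 specifies the algorithm and Section 3 states the results. Section 4 compares them with published simulations, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Greedy group screening and its null path

### 2.1. Marginal utility and the algorithm

For a set $\mathcal M$ of groups, let $e(\mathcal M)$ be the least squares residual of $y$ on an intercept and the groups in $\mathcal M$. Put $r(\mathcal M)=e(\mathcal M)/\|e(\mathcal M)\|$. Let $\Pi_x$ be the projection onto the column space of $x$, and for a unit vector $r$ define

$$T_r(x)=n\|\Pi_xr\|^2. \tag{2}$$

Up to a factor common to all groups, this is the marginal utility of Niu et al. (2019) computed from the current residual. Fix an integer $B\ge1$.

*Step 1.* Set $\mathcal M=\emptyset$.

*Step 2.* With $r=r(\mathcal M)$, find the group $j\notin\mathcal M$ that maximises $T_r(x_j)/d_j$.

*Step 3.* Draw new independent uniform row permutations $\pi_1,\dots,\pi_B$. Let $\omega$ be the maximum of $T_r(\pi_bx_l)/d_l$ over $b\le B$ and $l\notin\mathcal M$.

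*Step 4.* If $T_r(x_j)/d_j$ exceeds $\omega$, add $j$ to $\mathcal M$ and return to Step 2. Otherwise stop.

Ties in Steps 2–4 are broken by independent uniform labels attached to the groups. We write $\hat{\mathcal M}$ for the final model and $N=|\hat{\mathcal M}\setminus\mathcal M_*|$.

The case $B=1$ is the recruitment rule of g-ISIS-Group-Lasso. We have made explicit that the current model is fitted by least squares and that both sides of the comparison are divided by the group size.

That method also has a *deletion step*. After each recruitment, the group Lasso is fitted to $\mathcal M$ and the groups with zero coefficients are dropped. We take the penalty $\lambda$ to minimise $n\log\mathrm{RSS}_\lambda+\mathrm{df}_\lambda\log n$ over a grid containing $0$. Here $\mathrm{df}_\lambda$ may be any quantity between zero and the number of coefficients. Deletion is omitted except in Theorem 3.2(c).

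### 2.2. Permutation $p$-values along the null path

Start from $\mathcal M_*$ and keep adding the maximiser in Step 2, without ever stopping. This gives inactive groups $j_1,j_2,\dots$, which we call the *null path*. Put

$$e_k=e(\mathcal M_*\cup\{j_1,\dots,j_{k-1}\}),\qquad r_k=e_k/\|e_k\|,\qquad \tau_k=T_{r_k}(x_{j_k}).$$

Let $\hat p_k$ be the probability, given the data and labels, that $j_k$ fails to beat the threshold from one random permutation. This is the permutation $p$-value of the maximal utility at step $k$.

## 3. Theoretical properties

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$. Let $t_n$ be the upper $1/J$ quantile of $\chi^2_d$, and put

$$\sigma_n=(t_n-d)/\sqrt n .$$

In general $\sigma_n\asymp(\log J+\sqrt{d\log J})/\sqrt n$, and for fixed $d$ we have $\sigma_n\sim2\log J/\sqrt n$. We use the following conditions.

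(i) The inactive groups are i.i.d. $n\times d$ matrices with i.i.d. rows, independent of the active groups and of $\varepsilon$. Also $J\to\infty$.

(ii) The number and sizes of the active groups are fixed. The active covariate vectors and the errors are two independent i.i.d. samples from fixed centred sub-exponential laws with nonsingular covariance. Also $\max_{j\in\mathcal M_*}\|\beta_j\|=O(1)$ and $n\min_{j\in\mathcal M_*}\|\beta_j\|^2/\log J\to\infty$.

(iii) The rows of an inactive group are centred with nonsingular covariance, and one of the following holds.

- (S) $d$ and the row law are fixed, this law is sub-Gaussian, and $\log J=o(n/\log^4n)$.
- (G) The rows are Gaussian and $d+\log J=o(n)$.

(iv) $\sigma_n\to\sigma\in[0,\infty]$.

Condition (i) is the main restriction. Condition (ii) makes the active groups enter first. Case (S) covers bounded covariates, including discrete ones, with $\log J=O(n^\alpha)$ for any $\alpha<1$. Condition (iv) always holds along a subsequence.

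To describe the limit, let $R_1,R_2,\dots$ be a random walk with standard normal steps, and put $Y_i=\exp(\sigma R_i-\sigma^2i/2)$. Define

$$V_\sigma(g_1,\dots,g_k)=E\max_{i\le k}g_iY_i\quad(\sigma<\infty),\qquad V_\infty(g_1,\dots,g_k)=\sum_{i\le k}g_i .$$

This is the dependence function of Brown and Resnick (1977) and Hüsler and Reiss (1989). Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process, with $\Gamma_0=0$. Define $G_1,G_2,\dots$ recursively by

$$V_\sigma(G_1,\dots,G_k)=\Gamma_k,\qquad k\ge1. \tag{3}$$

As a function of $G_k$, the left side is convex, nondecreasing and unbounded, and it equals $\Gamma_{k-1}$ at zero. Hence (3) has a unique positive solution. We have $G_k=\Gamma_k$ when $\sigma=0$, and $G_k=\Gamma_k-\Gamma_{k-1}$ when $\sigma=\infty$.

**Theorem 3.1:** *Under conditions* (i)–(iv), *for every fixed $k$,*

$$(\hat p_1,\dots,\hat p_k)\ \xrightarrow{\ d\ }\ (1-e^{-G_1},\dots,1-e^{-G_k}).$$

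The role of $\sigma_n$ has a simple explanation. A false recruit turns the residual through an angle of about $\sqrt{t_n/n}$. This perturbs the utility of a leading competitor by a random amount of order $2t_n/\sqrt n$. The leading utilities are spaced about $2t_n/(t_n-d)$ apart, and $\sigma_n$ is the ratio of these two scales. For small $\sigma_n$ the ranking survives each recruitment, while for large $\sigma_n$ an entirely new set of leaders appears.

The next theorem answers the question of Section 1.

**Theorem 3.2:** *Under conditions* (i)–(iv), *for fixed $B$, we have $P(\mathcal M_*\subset\hat{\mathcal M})\to1$ and, for every fixed $k\ge1$,*

$$P(N\ge k)\to Q_k(\sigma):=E\exp\{-B(G_1+\dots+G_k)\}.$$

(a) *The limits satisfy*

$$\prod_{i=1}^k\frac1{1+iB}=Q_k(0)\le Q_k(\sigma)\le Q_k(\infty)=\frac1{(1+B)^k}.$$

*In particular, $P(\hat{\mathcal M}=\mathcal M_*)\to B/(1+B)$.*

(b) *The function*

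$$Q_2(\sigma)=\frac1{1+B}-B\int_0^1\frac{dw}{\{B+V_\sigma(w,1-w)\}^2}$$

*is continuous and strictly increasing on $[0,\infty]$. Different values of $\sigma$ therefore give different limit laws.*

(c) *If in addition $d$ is fixed and $\log J/\log n\to\infty$, the same conclusions hold for the algorithm with the deletion step.*

For $B=1$, the two extreme laws have tails $1/(k+1)!$ and $2^{-k}$, and means $e-2$ and $1$. By part (b) and a subsequence argument, under (i)–(iii) the first law is the limit if and only if $\sigma_n\to0$, and the second if and only if $\sigma_n\to\infty$.

A stronger signal does not raise the limiting probability of exact recovery above one half. More permutations do: $B=19$ gives $0.95$.

**Remark 3.1:** By (3), $P(G_2>g\mid G_1)=\exp\{G_1-V_\sigma(G_1,g)\}$. Since $V_\sigma(g,g)=2g\Phi(\sigma/2)$, Theorem 3.1 gives

$$P(\hat p_2<\hat p_1)\to1-\frac1{2\Phi(\sigma/2)} .$$

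Thus the chance that the second spurious group looks more significant than the first rises from $0$ to $1/2$ across the transition.

**Remark 3.2:** In case (S), add $O(J)$ further independent inactive groups of larger fixed sizes, drawn from finitely many laws as in (S). By Lemma A.2(1), their largest value of $T_{r_k}$, permuted or not, is at most $(2+o_P(1))\log J$. After division by the group size they cannot compete with the groups of size $d$. Both theorems are therefore unchanged, and with probability tending to one every false positive has the smallest size.

## 4. Numerical comparison

We ran no new simulations. Table 1 sets the limit laws for $B=1$ beside the results for g-ISIS-Group-Lasso in Tables 1–4 of Niu et al. (2019).

**Table 1.** Limit laws and published simulation results.

| | Exact recovery | Mean number of false groups |
|---|---|---|
| Limit law, $\sigma=0$ | 0.50 | 0.718 |
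| Limit law, $\sigma=\infty$ | 0.50 | 1 |
| Published range over twelve settings | 0.44–0.56 | 0.73–0.87 |
| Published average | 0.50 | 0.78 |

Those settings have $n=200$, $d\in\{3,5\}$ and 200 to 1000 groups, so $\sigma_n$ lies roughly between 0.6 and 1.1. Ordinary problem sizes thus fall in the critical window. All twelve reported means lie between $e-2$ and $1$.

For independent covariates, Fan et al. (2011) report means of 0.67 and 0.73 for their greedy method. They used 100 replications, for which the limit laws suggest a standard error of about 0.1.

These comparisons are only indicative. The design of Niu et al. includes some correlated inactive groups, and the deletion steps in both studies fall outside Theorem 3.2(c).

## 5. Concluding remarks

Under conditions (i)–(iv), the number of false positives of greedy group screening has a limit law that does not depend on the coefficients or on the distributions of the covariates and errors. For given $B$, the dimension and the group size enter only through $\sigma$.

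We have not treated correlated inactive groups, a growing number of active groups, the non-greedy iteration, or deletion when $\log J=O(\log n)$. Our theorems give convergence in distribution, and the means quoted are those of the limit laws. We do not know whether $Q_k$ is increasing for $k\ge3$.

## Appendix 1. Four lemmas

Throughout, conditions (i)–(iv) hold, $k$ is fixed and $L=\log J$. Constants may depend on $k$. Only column spaces matter, so we take the inactive rows to have identity covariance.

Let $x$ be a fresh copy of a labelled inactive group, with law $\mu$. Let $\mathcal F_i$ be generated by $y$, the active groups, and the first $i$ groups of the null path with their indices and labels. Let $A_i$ be the set of labelled matrices that would beat $x_{j_i}$ at step $i$, so that

$$\{T_{r_i}>\tau_i\}\subset A_i\subset\{T_{r_i}\ge\tau_i\}.$$

Let $C_i$ be the complement of $A_1\cup\dots\cup A_i$, and put

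$$\hat G_i=J\mu(A_i),\qquad \hat\Gamma_i=J\mu(A_1\cup\dots\cup A_i).$$

The first lemma is the principle of statistically equivalent blocks (Tukey, 1947; Fraser, 1951), applied to groups in place of observations.

**Lemma A.1:** *Given $\mathcal F_i$, the $J-i$ unselected groups are i.i.d. with law $\mu(\cdot\mid C_i)$. Moreover, $(\hat\Gamma_i)_{i\le k}$ converges in law to $(\Gamma_i)_{i\le k}$, and $\hat G_i$ and $1/\hat G_i$ are $O_P(1)$.*

**Proof:** We use induction on $i$. The ordering at step $i$ is $\mathcal F_{i-1}$-measurable and has no ties. Given $\mathcal F_{i-1}$, the ratio $\mu(C_i)/\mu(C_{i-1})$ is therefore distributed as the maximum of $J-i+1$ uniform variables. Given also the winner, the other groups are independent and conditioned to rank below it.

It follows that $(\hat\Gamma_i/J)_{i\le k}$ has the law of the $k$ smallest of $J$ uniform variables. The last claim follows from $\hat\Gamma_i-\hat\Gamma_{i-1}\le\hat G_i\le\hat\Gamma_i$. ∎

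Put $h(t)=(t-d)/(2t)$ and $\mathcal I(t)=\int_d^th(s)\,ds$. Standard chi-square tail estimates give

$$t_n\asymp d+L,\qquad (t_n-d)/\sqrt{t_n}\to\infty,\qquad \mathcal I(t_n)\sim L .$$

Let $\eta=\log n/\sqrt n$. Put $\epsilon_n=\sqrt L\,\eta+L^{3/2}\eta^2$ in case (S) and $\epsilon_n=0$ in case (G). By (iii), $\epsilon_n=o(1+\sigma_n)$. We write $r^2$ for the coordinatewise square of $r$.

**Lemma A.2:** *Let $t-d\asymp t_n-d$, and let $r,v_1,\dots,v_m$ be deterministic orthonormal vectors, with $m\ge0$ fixed. In case* (S), *assume that they are orthogonal to $\mathbf 1$ and that*

$$\|r\|_\infty\le C\eta,\qquad \|v_l\|_\infty\le C\eta,\qquad |\langle v_l,r^2\rangle|\le C\eta\sqrt{L/n}. \tag{A1}$$

1. *We have $-\log\mu(T_r>t)\sim\mathcal I(t)$, and $\mu\{T_r>t+z/h(t)\}/\mu(T_r>t)\to e^{-z}$ for every real $z$.*
2. *Put $Z_l=n\langle r,\Pi_xv_l\rangle/\sqrt t$. Given $T_r>t$, we have $Z_l=O_P(1+\epsilon_n)$ and $T_{v_l}=d+O_P(\sqrt d+\epsilon_n^2)$. If $\epsilon_n\to0$, the conditional law of $(h(t)(T_r-t),Z_1,\dots,Z_m)$ tends to $\mathrm{Exp}(1)\otimes N(0,I_m)$.*
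3. *In case* (S), *$\mu(\|x\|_\infty>C'\sqrt{\log n}\mid T_r>t)\to0$ for some constant $C'$.*

**Proof in case (S):** We use a cumulant expansion of the kind in Barbour (1986), with errors measured relative to the tail probability. For the use of Stein identities in the tails, see Chen, Fang, and Shao (2013).

*A weight function.* Let $\xi_i$ be the rows of $x$, and put

$$S=\sum_ir_i\xi_i,\qquad W_l=\sum_iv_{li}\xi_i,\qquad H=n^{-1/2}\sum_i(\xi_i\xi_i^{\mathrm T}-I),\qquad \hat\Sigma=I+H/\sqrt n .$$

When $\hat\Sigma$ is invertible,

$$T_r=S^{\mathrm T}\hat\Sigma^{-1}S,\qquad Z_l=S^{\mathrm T}\hat\Sigma^{-1}W_l/\sqrt t,\qquad T_{v_l}=W_l^{\mathrm T}\hat\Sigma^{-1}W_l.$$

Let $\chi$ be a smooth matrix function with bounded derivatives, with $I/2\le\chi\le2I$, that equals the inverse near $I$. Put $\zeta=S^{\mathrm T}\chi(\hat\Sigma)S-t$. For fixed $a>0$ we have $P(\|\hat\Sigma-I\|>a)=O(e^{-cn})$. The probabilities below are $e^{-O(t)}$ with $t=o(n)$, so we may replace $T_r-t$ by $\zeta$.

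Let $\rho$ be smooth, positive and nondecreasing, with $\rho(z)=e^z$ for $z\le-1$ and $\rho(z)=1$ for $z\ge1$. Put $\Psi=\rho(\zeta)$ and $M=E\Psi$.

Since $\sqrt t\,\|r\|_\infty\to0$, we have $t^{-1}\log E\exp(\sqrt t\,\theta^{\mathrm T}S)\to\|\theta\|^2/2$ for every $\theta$. By the Gärtner–Ellis theorem, $S/\sqrt t$ obeys a large deviation principle with speed $t$ and rate $\|s\|^2/2$. The function $\min(\|s\|^2-1,0)-\|s\|^2/2$ is maximised exactly on the unit sphere. Varadhan's lemma (see Dembo & Zeitouni, 1998, for both results) now gives

$$\log M\sim\log P(\zeta>0)\sim-t/2,$$

which is the first claim in part 1. It also shows that $\|S\|^2/t\to1$ and $\hat\Sigma\to I$ in probability under $\Psi\,dP/M$.

*The expansion.* Write $X=(S,H,W)=\sum_iX_i$, where $X_i$ is the centred contribution of row $i$. Consider test functions

$$F=f\,\psi(W),\qquad f=\varphi(\zeta)\,\kappa(S/\sqrt t).$$

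Here $\psi$ and $\kappa$ are bounded with three bounded derivatives. The function $\varphi$ is either $\rho$, or a smooth function that vanishes near $-\infty$ and is constant near $+\infty$.

On the supports of $\varphi'(\zeta)$ and $\rho'(\zeta)$ we have $\|S\|\le C\sqrt t$. Hence the derivatives of $f$ of order $a\le3$ in $(S,H)$ are $O(t^{a/2}\Psi)$, and $\log\Psi$ is $C\sqrt t$-Lipschitz. Along the segment from $X-X_i$ to $X$, the weight $\Psi$ therefore varies by a factor of at most $\exp\{o(1)(1+\|\xi_i\|^2)\}$, uniformly in $i$. By independence and sub-Gaussianity,

$$E\Psi(X-X_i)\le CM,\qquad E[\Psi;\|\xi_i\|>u]\le CMe^{-cu^2}. \tag{A2}$$

Put $\delta_i=\sqrt t\,(|r_i|+n^{-1/2})+\sum_l|v_{li}|$. Then $\max_i\delta_i\le C\sqrt t\,\eta\to0$ and $\sum_i\delta_i^2\le Ct$. For each coordinate $\xi_{ia}$ of $\xi_i$,

$$E[\xi_{ia}F]=E[\xi_{ia}X_i]\cdot E\nabla F+\tfrac12E[\xi_{ia}X_i^{\otimes2}]\cdot E\nabla^2F+O(\delta_i^3M), \tag{A3}$$

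and the middle term is $O(\delta_i^2M)$. To see this, expand $F$ to second order about $X-X_i$, which gives (A3) with the derivatives evaluated at $X-X_i$. A second expansion moves them to $X$ at a cost of $O(\delta_i^3M)$, because $EX_i=0$. The remainders are bounded using (A2) and the preceding bound on the variation of $\Psi$.

*The tail ratio.* Take $\psi=1$ and $\kappa(s)=s_a/(1+\|s\|^2)$. Multiply (A3) by $r_i/\sqrt t$ and sum over $i$ and $a$. The first derivatives in $H$ drop out because $\sum_ir_i=0$, and $\sum_i|r_i|\delta_i^2=o(\sqrt t)$. With $s=S/\sqrt t$ we obtain

$$E\Big[\varphi(\zeta)\frac{\|s\|^2}{1+\|s\|^2}\Big]=E\Big[\varphi'(\zeta)\frac{2s^{\mathrm T}\chi(\hat\Sigma)s}{1+\|s\|^2}\Big]+o(M).$$

The two fractions are bounded, and they tend to $1/2$ and $1$ under $\Psi\,dP/M$. Thus

$$E\varphi(\zeta)=2E\varphi'(\zeta)+o(M). \tag{A4}$$

Since $\rho-2\rho'=-\rho$ on $(-\infty,-1]$, the choice $\varphi=\rho$ gives $M\le(2+o(1))P(\zeta>-1)$.

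The measures $\nu_n=P(\zeta\in\cdot)/M$ are locally bounded. By (A4), every vague limit point has the form $\nu=ce^{-z/2}dz$. For a smooth step function $\varphi$, (A4) gives $\nu_n(\varphi)\to2\nu(\varphi')=\nu(\varphi)$ along the subsequence. So no mass escapes to $+\infty$, and hence $c>0$.

As $h(t)\to1/2$, this proves part 1 and shows that $M\asymp P(\zeta>0)$. Part 3 now follows from (A2) and a union bound over the rows.

*The transverse directions.* Multiply (A3) by $v_{li}$ and sum over $i$. By orthogonality, the first-order terms sum to $E[f\,\partial_{la}\psi]$.

The second-order terms with both derivatives in $(S,H)$ have coefficients proportional to $\langle v_l,r^2\rangle$, $\langle v_l,r\rangle$ or $\langle v_l,\mathbf 1\rangle$. The last two vanish, so by (A1) these terms contribute $O(L^{3/2}\eta^2M)$. The second-order terms with a derivative in $W$ contribute $O(\sqrt L\,\eta M)$. Finally, $\sum_i|v_{li}|\delta_i^3=O(L^{3/2}\eta^2)$. Therefore

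$$E[W_{la}f\psi(W)]=E[f\,\partial_{la}\psi(W)]+O(\epsilon_nM).$$

The choice $f=\Psi$, $\psi=\tanh W_{la}$ gives $E[|W_{la}|\Psi]=O\{(1+\epsilon_n)M\}$. This proves both bounds in part 2.

Now let $\epsilon_n\to0$, and put $\phi(\theta)=E[fe^{\mathrm i\langle\theta,W\rangle}]/M$. The identity gives $\nabla\phi(\theta)=-\theta\phi(\theta)+o(1)$ locally uniformly, so $\phi(\theta)=\phi(0)e^{-\|\theta\|^2/2}+o(1)$. Hence, given $\zeta>0$, the vector $W$ is asymptotically standard normal and independent of $(\zeta,S/\sqrt t)$. Since $\|S\|/\sqrt t\to1$ and $\hat\Sigma\to I$, part 2 follows.

**Proof in case (G):** Here $\Pi_x$ is a uniformly distributed projection of rank $d$, and $T_r/n$ is $\mathrm{Beta}(d/2,(n-d)/2)$. The negative logarithmic derivative of the density of $T_r$ at $s$ is

$$\frac{n(s-d)+2n-4s}{2s(n-s)} .$$

Suppose that $(s-d)/\sqrt d\to\infty$ and $s=o(n)$. Then this expression is $(1+o(1))h(s)$ within distance $O(1/h(s))$ of $s$, and at least $(1-o(1))h(s)$ on $[s,n)$. The hazard rate at $s$ is therefore asymptotic to $h(s)$, which gives the tail ratio.

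For fixed $K$, the tail probability at $d+K\sqrt d$ is bounded away from zero. Integrating the hazard rate from this point and then letting $K\to\infty$ gives the logarithmic asymptotics.

By invariance under rotations fixing $r$,

$$n\Pi_xr=T_r\,r+\sqrt{T_r(n-T_r)}\ \theta,$$

where $\theta$ is uniform on the unit sphere of $r^\perp$ and independent of $T_r$. This gives the joint limit in part 2.

The compression of $\Pi_x$ to $r^\perp$ has trace $d-T_r/n$ and eigenvalues in $[0,1]$. By the same invariance, $v_l$ may be replaced by a uniform unit vector in $r^\perp$. So, given $T_r$, the variable $T_{v_l}$ has mean $d+O(1)$ and variance $O(d)$. ∎

**Remark A.1:** Lemma A.2 holds along every deterministic sequence satisfying its hypotheses. It therefore applies, conditionally, to random vectors and levels independent of the fresh copy $x$. Suppose that $r_i$ satisfies the hypotheses with probability tending to one. We need two consequences.

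First, $\mathcal I$ is convex and vanishes at $d$. So part 1, with the bounds on $\hat G_i$ in Lemma A.1, gives

$$(\tau_i-d)/(t_n-d)\to1\quad\text{in probability}. \tag{A5}$$

Second, let the set $D$ be determined by $\mathcal F_{i-1}$ and by independent permutations. Then

$$\mu(D\mid T_{r_i}>t)\xrightarrow{P}0\ \text{ whenever }t-d\sim t_n-d\quad\Longrightarrow\quad P(x_{j_i}\in D)\to0. \tag{A6}$$

Indeed, by part 1 we can choose an $\mathcal F_{i-1}$-measurable level $t$ with $J\mu(T_{r_i}>t)\to K$. By Lemma A.1, the conditional expected number of remaining groups in $D\cap\{T_{r_i}>t\}$ is $o_P(1)$. Also $P(\tau_i\le t)\le P(\hat G_i\ge K/2)+o(1)$, which is small for large $K$.

**Lemma A.3:** *Relation* (A5) *holds for all $i\le k$. For $i\ne l$, the angle $\alpha_{il}$ between $r_i$ and $r_l$ satisfies*

$$\alpha_{il}^2=(1+o_P(1))\,|i-l|\,t_n/n .$$

*In case* (S), *with probability tending to one,* (A1) *holds for $r=r_i$ and every unit vector $v\perp r_i$ in the span of $r_1,\dots,r_k$.*

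**Proof:** We use two standard bounds (Vershynin, 2018). Let $u+m\le n$, let $X$ be an $n\times m$ matrix with independent, centred, isotropic sub-Gaussian rows, and let $a$ be a fixed vector. With probability at least $1-4e^{-u}$,

$$\|X^{\mathrm T}X/n-I\|\le C\sqrt{(m+u)/n},\qquad \|X^{\mathrm T}a\|\le C\sqrt{m+u}\,\|a\| .$$

Let $\Pi$ project onto the intercept and the active columns. For a set $K$ of inactive groups, let $x_K$ be their joint matrix and put $\tilde x_K=(I-\Pi)x_K$. Both $\Pi$ and $r_1$ are independent of the inactive groups. A union bound shows that, with probability tending to one, for all $|K|\le k$,

$$\|x_K^{\mathrm T}x_K/n-I\|\le C\sqrt{t_n/n},\qquad \|\Pi x_K\|+\|x_K^{\mathrm T}r_1\|+\frac{\|\tilde x_K^{\mathrm T}r_1^2\|}{\|r_1^2\|}\le C\sqrt{t_n}. \tag{A7}$$

In particular $\tilde x_K^{\mathrm T}\tilde x_K=n(I+o(1))$.

Let $\mathcal V_l$ be the column space of $\tilde x_K$ for $K=\{j_1,\dots,j_l\}$. A unit vector $u\in\mathcal V_l$ equals $\tilde x_Kb$ with $\|b\|\le2/\sqrt n$. Also, $e_1-e_{l+1}$ is the projection of $e_1$ onto $\mathcal V_l$. Hence

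$$|\langle u,r_1\rangle|+\frac{|\langle u,r_1^2\rangle|}{\|r_1^2\|}+\|r_{l+1}-r_1\|\le C\sqrt{t_n/n}. \tag{A8}$$

Consider case (S), where the following statements hold with probability tending to one. By (ii), every unit vector in the span of $\mathbf 1$, $\varepsilon$ and the active columns has sup norm at most $C\eta$. This covers $r_1$.

Suppose that the first $l$ selected groups have entries bounded by $C'\sqrt{\log n}$. By (A7) and (A8), every unit vector in $\mathbb Rr_1+\mathcal V_l$ then has sup norm at most $C\eta$. This covers $r_{l+1}$. Lemma A.2(3) and (A6) extend the bound on the entries to $x_{j_{l+1}}$. By induction, the sup norm bounds hold on $\mathbb Rr_1+\mathcal V_k$, and this space is orthogonal to $\mathbf 1$.

By (A8), a unit vector $v\perp r_i$ in this space is $ar_1+u$, with $u\in\mathcal V_k$, $\|u\|\le2$ and $|a|\le C\sqrt{L/n}$. Therefore

$$|\langle v,r_i^2\rangle|\le|\langle u,r_1^2\rangle|+|a|\,\|r_1^2\|+\|r_i^2-r_1^2\|\le C\eta\sqrt{L/n},$$

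which proves (A1). Remark A.1 now gives (A5) in both cases.

Finally, adding $x=x_{j_l}$ lowers $\|e_l\|^2$ by $e_l^{\mathrm T}x\,\Omega^{-1}x^{\mathrm T}e_l$, where $\Omega$ is a Schur complement of $\tilde x_K^{\mathrm T}\tilde x_K$. Both $\Omega$ and $x^{\mathrm T}x$ equal $n(I+o(1))$, so

$$\|e_{l+1}\|^2/\|e_l\|^2=1-(1+o_P(1))\,\tau_l/n .$$

The models are nested, so $\cos\alpha_{il}=\|e_l\|/\|e_i\|$ for $i<l$. The formula for the angles follows. ∎

**Lemma A.4:** *We have $\hat\Gamma_k-V_\sigma(\hat G_1,\dots,\hat G_k)\to0$ in probability.*

**Proof:** By tightness and a subsequence argument, it suffices to treat deterministic sequences that have the properties in Lemma A.3 and satisfy $\hat G_i\to g_i\in(0,\infty)$. By Lemma A.2(1), $A_i$ and $\{T_{r_i}>\tau_i\}$ differ by a set of measure $o(1/J)$.

Fix $i$. For $l\ne i$, write $r_l=r_i\cos\alpha+w_l\sin\alpha$, where $\alpha=\alpha_{il}$ and $w_l\perp r_i$ is a unit vector. With $Z_l=n\langle r_i,\Pi_xw_l\rangle/\sqrt{\tau_i}$,

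$$T_{r_l}=T_{r_i}\cos^2\alpha+2\sqrt{\tau_i}\,Z_l\cos\alpha\sin\alpha+T_{w_l}\sin^2\alpha. \tag{A9}$$

Put $h=h(t_n)$ and $\lambda_l=\sigma_n\sqrt{|l-i|}$. Lemma A.3 gives

$$2h\sqrt{\tau_i}\sin\alpha\sim\lambda_l,\qquad h(\tau_i-d)\sin^2\alpha\sim\lambda_l^2/2,\qquad h\sqrt d\,\sin^2\alpha=o(\lambda_l).$$

Recall that $\epsilon_n=o(1+\sigma_n)$. By Lemma A.2, under $\mu(\cdot\mid A_i)$,

$$h(T_{r_l}-\tau_i)=h(T_{r_i}-\tau_i)+\lambda_lZ_l-\lambda_l^2/2+o_P(1+\lambda_l^2). \tag{A10}$$

*The case $\sigma=\infty$.* Here $Z_l=o_P(\lambda_l)$, so (A10) tends to $-\infty$. For each pair of indices we may assume, along a subsequence, that $\tau_l\ge\tau_i$. Then $\mu(A_l\mid A_i)\to0$. All pairwise intersections thus have measure $o(1/J)$, and $\hat\Gamma_k\to\sum_ig_i$.

*The case $\sigma<\infty$.* Here $\epsilon_n\to0$. Since $\|w_l\sin\alpha_{il}-(r_l-r_i)\|=O(t_n/n)$, Lemma A.3 gives

$$\|\lambda_lw_l-\lambda_{l'}w_{l'}\|^2\to\sigma^2|l-l'| .$$

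Apply Lemma A.2(2) to an orthonormal basis of the span of the $w_l$. By (A10), under $\mu(\cdot\mid A_i)$ and jointly in $l$,

$$\exp\{h(T_{r_l}-\tau_i)\}\xrightarrow{\ d\ }Y_{il}/U,\qquad Y_{il}=\exp\{\sigma(R_l-R_i)-\sigma^2|l-i|/2\},$$

where $U$ is an independent uniform variable.

We next identify the relative position of the thresholds. Let $c\in[0,\infty]$ be a limit point of $\exp\{h(\tau_l-\tau_i)\}$, and write $Y=Y_{il}$. Computing $J\mu(A_i\cap A_l)$ by conditioning on each set in turn gives

$$g_i\,E\min(1,Y/c)=g_l\,E\min(1,cY).$$

This excludes $c=0$ and $c=\infty$. Under $Y\,dP$, the variable $1/Y$ has the original law of $Y$. Hence $E\min(1,cY)=c\,E\min(1,Y/c)$, and so $c=g_i/g_l$. It follows that

$$J\mu\Big(A_i\setminus\bigcup_{l<i}A_l\Big)\to E\Big(g_i-\max_{l<i}g_lY_{il}\Big)_+=E\Big(g_iY_i-\max_{l<i}g_lY_l\Big)_+ .$$

The equality holds because, under $Y_i\,dP$, the vector $(Y_l/Y_i)_{l<i}$ has the law of $(Y_{il})_{l<i}$. The sum over $i\le k$ telescopes to $V_\sigma(g_1,\dots,g_k)$. ∎

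## Appendix 2. Proof of Theorem 3.1

By Lemmas A.1 and A.4, every weak limit point of $(\hat G_i,\hat\Gamma_i)_{i\le k}$ solves (3). Hence $(\hat G_i)_{i\le k}$ converges in law to $(G_i)_{i\le k}$. It remains to relate $\hat p_i$ to $\hat G_i$.

Fix integers $B_1,\dots,B_k\ge0$, and draw $B_i$ independent permutations for step $i$. To a permutation $\pi$ drawn for step $i$, attach the set $D=\{x:\pi x\in A_i\}$. The rows are exchangeable, so $J\mu(D)=\hat G_i$. We make two claims.

1. $J\mu(D\cap A_l)$ and $J\mu(D\cap D')$ tend to zero in probability, for $l\le k$ and for the set $D'$ attached to any other permutation.
2. With probability tending to one, $T_{r_i}(\pi x_{j_l})<\tau_i$ for $i\le l\le k$.

We have $T_{r_i}(\pi x)=T_{r'}(x)$ with $r'=\pi^{-1}r_i$. Since $r_i\perp\mathbf 1$,

$$E_\pi[r'r'^{\mathrm T}]=\frac{I-\mathbf 1\mathbf 1^{\mathrm T}/n}{n-1}. \tag{A11}$$

In case (S), Markov's inequality gives $P_\pi\{T_{r_i}(\pi x)\ge\tau_i\}\le2d/\tau_i=o_P(1)$, uniformly in $x$. Both claims follow, the first by Fubini's theorem.

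In case (G), let $r$ be a unit vector independent of $\pi$, and let $t-d\sim t_n-d$. By (A11), $\langle r,r'\rangle\to0$ in probability. Apply the identity (A9) to $r$ and $r'$. By Lemma A.2, given $T_r>t$,

$$T_{r'}-d=o_P(t_n-d)+O_P(\sqrt{t_n})=o_P(t_n-d).$$

So the set $D^+=\{T_{r'}\ge(t_n+d)/2\}$ satisfies $\mu(D^+\mid T_r>t)\to0$ in probability. By (A5), it contains $\{T_{r'}\ge\tau_i\}$ with probability tending to one. This gives claim 1. Claim 2 follows from (A6), because $D^+$ is determined by $\pi$ and $\mathcal F_{l-1}$ when $l\ge i$.

Now $E\prod_i(1-\hat p_i)^{B_i}$ is the probability that each $j_i$ beats all of its $B_i$ thresholds. By claim 2, this equals, up to $o(1)$, the probability that none of the $J-k$ unselected groups lies in the union $\mathcal D$ of the sets $D$. Lemma A.1 and claim 1 give

$$\begin{aligned}E\prod_{i\le k}(1-\hat p_i)^{B_i}&=E\{1-\mu(\mathcal D\mid C_k)\}^{J-k}+o(1)\\&=E\exp\Big(-\sum_iB_i\hat G_i\Big)+o(1)\ \to\ E\exp\Big(-\sum_iB_iG_i\Big).\end{aligned}$$

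All joint moments of the bounded vector $(1-\hat p_i)_{i\le k}$ thus converge, and the theorem follows. ∎

## Appendix 3. Proof of Theorem 3.2

*The active groups enter first.* Let $\mathcal M\subsetneq\mathcal M_*$, and let $x_{\mathrm{rem}}$ be the matrix of the remaining active groups. By (ii), $\|e(\mathcal M)\|^2=O_P(n)$ and

$$\|x_{\mathrm{rem}}^{\mathrm T}e(\mathcal M)\|\ge cn\min_{j\in\mathcal M_*}\|\beta_j\|-O_P(\sqrt n).$$

So the largest utility of a remaining active group, divided by $L$, tends to infinity in probability.

The permuted active groups have utilities $O_P(1)$, by (A11). The largest utility of an inactive group, permuted or not, is $O_P(t_n)$ by the union bound used for (A7). After division by $d$ this is $O_P(L)$.

There are finitely many sets $\mathcal M$. With probability tending to one, the algorithm therefore recruits $\mathcal M_*$ first and then follows the null path until it stops. Its permutations are drawn afresh at each step, so

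$$P(N\ge k)=E\prod_{i\le k}(1-\hat p_i)^B+o(1)\to Q_k(\sigma).$$

*Part* (a). We have $g_k\le V_\sigma(g_1,\dots,g_k)\le V_\sigma(g_1,\dots,g_{k-1})+g_k$. By (3),

$$\Gamma_k-\Gamma_{k-1}\le G_k\le\Gamma_k .$$

The lower bound is attained at $\sigma=\infty$ and the upper bound at $\sigma=0$. The increments $E_i=\Gamma_i-\Gamma_{i-1}$ are independent standard exponential variables, and $\sum_{i\le k}\Gamma_i=\sum_{i\le k}(k-i+1)E_i$. This gives both products.

*Part* (b). The variable $G_1$ is standard exponential, and $P(G_2>b\mid G_1=a)=e^{a-V_\sigma(a,b)}$. Integration by parts gives

$$Q_2(\sigma)=\frac1{1+B}-B\int_0^\infty\!\!\int_0^\infty e^{-B(a+b)-V_\sigma(a,b)}\,da\,db .$$

The stated formula follows by substituting $(a,b)=(sw,s(1-w))$ and using the homogeneity of $V_\sigma$. For $0<\sigma<\infty$, a lognormal integral gives

$$V_\sigma(a,b)=a\,\Phi\Big(\frac\sigma2+\frac{\log(a/b)}\sigma\Big)+b\,\Phi\Big(\frac\sigma2-\frac{\log(a/b)}\sigma\Big).$$

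Its derivative in $\sigma$ is $a\,\Phi'\{\sigma/2+\log(a/b)/\sigma\}>0$. Its limits at $0$ and $\infty$ are $\max(a,b)$ and $a+b$. This proves (b).

*Part* (c). Put $\ell(\mathcal M)=n\log\|e(\mathcal M)\|^2$. Recruiting a group with utility $T$ lowers $\ell$ by at least $T$. Comparing the chosen penalty with $\lambda=0$ shows that a deletion from a model of bounded size raises $\ell$ by at most $O(\log n)=o(L)$.

By the first part of the proof, with probability tending to one $\ell$ therefore falls at every iteration while the model is a proper subset of $\mathcal M_*$. No subset is visited twice, so $\mathcal M_*$ is reached in a bounded number of iterations.

For each $\mathcal M\subset\mathcal M_*$, the bounds (A7) hold with $\mathcal M$ in place of $\mathcal M_*$. They give, uniformly over sets $K$ of at most $k$ inactive groups,

$$\ell(\mathcal M)-\ell(\mathcal M\cup K)=\sum_{j\in K}\|x_j^{\mathrm T}r(\mathcal M)\|^2+o_P(L)=O_P(L).$$

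Take $\mathcal M=\mathcal M_*$ and $K=\{j_1,\dots,j_i\}$. By Lemma A.3, the left side is $(2i+o_P(1))L$. Taking differences in $i$ shows that each summand is $(2+o_P(1))L$. For $\mathcal M\subsetneq\mathcal M_*$, the first part of the proof gives $\{\ell(\mathcal M)-\ell(\mathcal M_*)\}/L\to\infty$.

Hence, with probability tending to one, passing from $\mathcal M_*\cup\{j_1,\dots,j_i\}$ to any proper subset raises $\ell$ by at least $L$, for every $i\le k$. No deletion can then occur in these steps. Since $Q_k(\sigma)\le(1+B)^{-k}\to0$ as $k\to\infty$, the final model contains $\mathcal M_*$ with probability tending to one, and $N$ has the same limit law as without deletion. ∎
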